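\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Random $k$-SAT: Apart from Small Obstructions,\\ the Threshold Has Gaussian Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $k\ge3$ and consider random $k$-SAT, random Not-All-Equal $k$-SAT, or
2-colorability of random $k$-uniform hypergraphs, with $n$ variables and at
most $2^kn$ constraints. Let $m^*$ be the number of constraints at which the
probability of having a solution crosses $1/2$. We prove that with $m^*+g$
constraints a solution exists with probability $\exp(-\Theta(1+g^2/n))$. With
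$m^*-g=\Omega(n)$ constraints, the probability of having no solution is, up to
constant factors, a term of the same form plus a fixed power of $1/n$, which
comes from unsatisfiable subinstances of bounded size. Both estimates are
uniform in $g$. We also show that at a small density $\eps$ above the
threshold, with high probability every assignment violates
$\Omega(\eps n/\ln(1/\eps))$ constraints. For $k$-SAT we prove that this is
tight up to a factor $O(\ln\ln(1/\eps))$.
\end{abstract}

\section{Introduction}

A hypergraph is 2-colorable, or has Property B, if its vertices can be colored
with two colors so that every edge sees both. A CNF formula is satisfiable if
some assignment gives every clause a true literal, and it is Not-All-Equal
(NAE) satisfiable if some assignment gives every clause both a true and a false
literal. Random instances of these three problems lose their solutions abruptly
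as constraints are added. This paper asks how abruptly.

Let $F_k(n,m)$ consist of $m$ distinct clauses chosen uniformly among the
$2^k\binom nk$ clauses with $k$ distinct variables. Let $H_k(n,m)$ consist of
$m$ distinct edges chosen uniformly among the $\binom nk$ possible ones. We
treat the three problems together. Thus $\I(n,m)$ stands for $F_k(n,m)$ or
$H_k(n,m)$, we speak of variables and constraints, and ``satisfiable'' refers to
the problem at hand. Put
\[
P(m)=\Pr[\I(n,m)\mbox{ is satisfiable}],\qquad
m^*=m^*(n)=\max\{m:P(m)\ge1/2\}.
\]
The integer $k\ge3$ is fixed, and w.h.p.\ means with probability tending to 1 as
$n\to\infty$.

Achlioptas and Moore~\cite{AM} proved that $F_k(n,rn)$ is w.h.p.\ satisfiable
for $r\le2^{k-1}\ln2-2$. They also located the NAE and 2-colorability
thresholds within $1/2+o_k(1)$. It is now known that in each of the three
problems $m^*/n$ tends to a limit $r^*$, and that $P(rn)$ tends to 1 for $r<r^*$
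and to 0 for $r>r^*$~\cite{Car2,OA1,Zak}. For $k$-SAT the value of $r^*$ has been
determined~\cite{DSS,AV}.

In this paper we make these threshold theorems quantitative. We estimate the
probability of the unlikely outcome from above and from below, uniformly from the
critical window out to a linear distance from it. Our results do not alter the
known bounds on $r^*$ itself.

An {\em obstruction} is a minimal unsatisfiable set of constraints. If it has
$\ell$ constraints and $v$ variables, its {\em excess} is $(k-1)\ell-v$. Let
$\chi$ be the least excess of an obstruction whose constraints each have $k$
distinct variables; see Table~\ref{tab}. Our first main result is the following.

\begin{theorem}\label{thm:tails}
Fix $k\ge3$, $\rho>0$ and one of the three problems. There are $c,C>0$ such that
for all large $n$ and all $\rho n\le m\le2^kn$, with $g=|m-m^*|$,
\begin{align}
c\,e^{-Cg^2/n}\ \le\ P(m)\ &\le\ C\,e^{-cg^2/n}
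 &&\mbox{if }m\ge m^*,\label{eq:above}\\
c\left(e^{-Cg^2/n}+n^{-\chi}\right)\ \le\ 1-P(m)\ &\le\
 C\left(e^{-cg^2/n}+n^{-\chi}\right)&&\mbox{if }m\le m^*.\label{eq:below}
\end{align}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
problem & $\chi$ & $k=3$\\ \hline
$k$-SAT & $(k-2)2^k+1$ & 9\\
NAE $k$-SAT & $(k-2)2^{k-1}$ & 4\\
2-colorability & between $(k-2)\mu_k$ and $(k-1)\mu_k$ & 7
\end{tabular}
\caption{The exponent $\chi$. Here $\mu_k$ is the least number of edges in a
$k$-uniform hypergraph without Property B.}\label{tab}
\end{table}

The term $n^{-\chi}$ comes from obstructions of bounded size. Underneath it, the
Gaussian decay continues out to linear $g$. Put $\delta=e^{-4}2^{-k}$. Call an
obstruction {\em large} if it has more than $\delta n$ constraints, and {\em
small} otherwise. Let $Q(m)$ be the probability that $\I(n,m)$ contains a large
obstruction. Both Gaussian upper bounds come from one inequality.

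\begin{theorem}\label{thm:product}
Fix $k\ge3$ and one of the three problems. There are $c,C,\eta>0$ such that for
all large $n$ and all $0\le m\le m+g\le2^kn$,
\begin{equation}\label{eq:product}
Q(m)\,P(m+g)\le C\,e^{-cg^2/n}.
\end{equation}
Moreover, $c\,e^{-Cg^2/n}\le Q(m^*-g)\le C\,e^{-cg^2/n}$ for $0\le g\le\eta n$.
\end{theorem}

For small fixed $\eps>0$, then, a solution at density $r^*+\eps$ and a large
obstruction at density $r^*-\eps$ both have probability $e^{-\Theta(\eps^2n)}$.
The implied constants depend only on $k$.

The proof in~\cite{AM} uses the second moment method to bound $P(m)$ below by a
constant, and then applies Friedgut's theorem~\cite{Fr}. By~\eqref{eq:above},
any lower bound on $P(m)$ can be used instead.

\begin{corollary}\label{cor:boost}
Fix $k\ge3$ and one of the three problems. There is $C>0$ such that, for large
$n$, if $m\le2^kn$ and $P(m)\ge e^{-t}$, then $m^*\ge m-C\sqrt{(1+t)n}$.
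\end{corollary}

So a second moment that exceeds the squared first moment by a factor
$e^{\beta n}$ still bounds $r^*$ from below, with a loss of $C\sqrt\beta$.

Our last result describes how far from satisfiable an instance is just above the
threshold. Let $V(F)$ be the least number of constraints of $F$ violated by an
assignment.

\begin{theorem}\label{thm:max}
Fix $k\ge3$. There are $c,C,\eta>0$ such that the following holds whenever
$\sqrt n\ln n\le g\le\eta n$. In each of the three problems, w.h.p.
\begin{equation}\label{eq:maxlow}
V(\I(n,m^*+g))\ge\frac{c\,g}{\ln(n/g)}.
\end{equation}
For $k$-SAT, w.h.p.
\begin{equation}\label{eq:maxup}
V(F_k(n,m^*+g))\le\frac{C\,g\,\ln\ln(n/g)}{\ln(n/g)}.
\end{equation}
\end{theorem}

For $k$-SAT at density $r^*+\eps$, the least number of violated clauses per
variable is therefore $\eps/(\ln(1/\eps))^{1+o(1)}$ as $\eps\to0$. It leaves zero
with slope zero, yet it exceeds every power $\eps^a$ with $a>1$.

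\subsection{Noise, repair, and the role of the third literal}

The general tool we use is a form of the reverse hypercontractive inequality,
due to Borell~\cite{Bor} for the Boolean cube and to Mossel, Oleszkiewicz and
Sen~\cite{MOS} for general product spaces.

\begin{lemma}\label{lem:noise}
Let $Z_0$ be a sequence of $m$ independent samples from a finite probability
space, and let $0<\theta<1$. Given $Z_0$, form $Z$ and $Z'$ independently, each
by redrawing every coordinate independently with probability $\theta$. Then for
all sets $A,A'$,
\[
\Pr[Z\in A,\ Z'\in A']\ge\bigl(\Pr[Z\in A]\,\Pr[Z'\in A']\bigr)^{1/\theta}.
\]
\end{lemma}

Suppose that the left side of~\eqref{eq:product} is large. By
Lemma~\ref{lem:noise}, two instances that differ in about $\theta m$ random
positions then have a fair chance of behaving very differently: one has a large
obstruction, while the other stays satisfiable after $g$ further constraints.
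We show that this chance is $e^{-\Omega(g)}$ when $\theta$ is a small multiple of
$g/n$. To do so we give up the $g$ extra constraints and use the freedom gained
to repair the positions where the instances differ.

The main step is the exponential bound for this repair, and it is here that
$k\ge3$ matters. The repair enters a constraint through one literal and leaves
through a second. A third literal stays unexamined. We use its randomness
afterwards to show that a long repair is unlikely.

\subsection{Organization of the paper}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:look}
describes the repair informally. Section~\ref{sec:ground} sets up the model and
states the remaining tools. From these we derive Theorems~\ref{thm:tails}
and~\ref{thm:product} in Section~\ref{sec:tails}, and Theorem~\ref{thm:max} in
Section~\ref{sec:max}. The repair lemma is proved in Section~\ref{sec:repair} and
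the other tools in Section~\ref{sec:tools}. Section~\ref{sec:conc} lists some open
questions.

\section{Related Work}\label{sec:related}

\subsection{Random $k$-SAT}

Friedgut~\cite{Fr} showed that the transition takes place within $o(n)$ clauses
of $m^*$. The lower bound of~\cite{AM} was raised by Achlioptas and
Peres~\cite{AP} and by Coja-Oghlan and Panagiotou~\cite{CP2}. Ding, Sly and
Sun~\cite{DSS} found the threshold for large $k$. Carenini~\cite{Car2} proved that
it exists for all $k\ge3$, and OpenAI~\cite{OA1} gave another proof.
Panchenko~\cite{Pan} gave a variational formula for it. A recent preprint of
Achlioptas and Vorobyev~\cite{AV} identifies it with the survey propagation
prediction for all $k\ge3$.

Wilson~\cite{Wil} proved that the transition window has width $\Omega(\sqrt n)$.
Carenini bounded the width by $O(n/\log n)$~\cite{Car1} and then by
$O(n^{1/2+1/k})$~\cite{Car2}. OpenAI~\cite{OA2} showed that the number of clauses
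at which satisfiability is lost has variance $\Theta(n)$. Chebyshev's inequality
turns this into tail bounds of order $n/g^2$.

Bayati, Gamarnik and Tetali~\cite{BGT} proved that $V/n$ converges at each
density, and pointed to the importance of exponential bounds on $P$ above the
threshold. A deletion argument of OpenAI~\cite{OA3}, extended to all $k\ge3$
in~\cite{Pan}, shows that the limit of $V/n$ is positive above $r^*$. At density
$r^*+\eps$, Lemma~5.3 of~\cite{Pan} yields a lower bound of order $\eps^a$ for
every $a>2(k-1)/(k-2)$. By bounded differences it follows that
$P\le e^{-\Omega(\eps^{2a}n)}$. For $k=3$ these two exponents exceed 4 and 8. We
obtain the correct exponents, which are 1 and 2. By contrast, for 2-SAT the
limit of $V/n$ has order $\eps^3$, up to a logarithm~\cite{CGHS}.

Chv\'atal and Szemer\'edi~\cite{CS} showed that small obstructions are rare at
every density. Scott and Sorkin~\cite{SS} ranked them by excess. Below the
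threshold of the pure literal rule, they proved that large obstructions are
exponentially unlikely and deduced precise asymptotics for $1-P$. They asked what
happens between that threshold and $r^*$. Theorem~\ref{thm:product} gives the
exponential bound throughout this range, with the correct order of the rate as
$r^*$ is approached.

\subsection{Random hypergraph 2-colorability and NAE $k$-SAT}

Coja-Oghlan and Zdeborov\'a~\cite{CZ} improved the lower bound of~\cite{AM} for
2-colorability. Coja-Oghlan and Panagiotou~\cite{CP1} located the NAE threshold
at $2^{k-1}\ln2-(\ln2)/2-1/4+o_k(1)$. Zakharov~\cite{Zak} proved that both
limiting thresholds exist for all $k\ge3$. On the way he bounded the variance of
the (truncated) transition point by $O(n^{1+1/k+1/(k-1)})$.

Several ingredients below come from the papers just mentioned. Exchanging one
local condition for a block of random constraints goes back to
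Friedgut~\cite{Fr}, and is used quantitatively in~\cite{Car1,Car2,OA1}. For the
symmetric problems, Zakharov~\cite{Zak} carries out this exchange with sets of
variables whose relative values are fixed, and so do we. Our Gaussian lower bounds
develop Wilson's idea~\cite{Wil} of varying the number of harmless constraints.
Bounding a long repair by a union bound over its possible records is in the
spirit of Moser and Tardos~\cite{MT}.

\section{The repair method: first look}\label{sec:look}

This section is informal and is not used in the proofs.

Suppose that an instance becomes satisfiable when a few constraints are removed,
and stays so when a {\em reserve} of extra random constraints is added. To restore
a removed constraint we {\em release} one of its variables, so that it can later
take whatever value the constraint needs. Every other constraint containing this
variable must now be satisfied without its help. It is enough that two of the
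remaining literals differ. So we discard a block of the reserve and test whether
this condition can be imposed in its place.

The test rarely fails. Fix the first literal, and let $X$ be the set of variables
which would cause a failure if they appeared in the second. All solutions are
constant on $X$. If $X$ is small, a random variable is unlikely to lie in it. If
$X$ is large, the block was unlikely to have left any solution.

When a test fails, we release the variable of the first literal and continue.
This resembles a subcritical branching process. However, each test depends on
the whole instance, so failures might be strongly correlated. The way out is to
read the tests backwards. The second literal of a failed test may influence all
earlier tests, but it normally plays no part in later ones. The same holds for
the discarded block. If we fix the list of outcomes in advance and expose these
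objects from last to first, the bounds for the individual failures multiply.

It remains to deal with the process running into itself, which will happen since
we allow it linearly many steps. We set aside the constraints that cannot be
repaired for this reason. Any obstruction must lie among them.

\section{Groundwork}\label{sec:ground}

From now on $n$ is large. The letters $c,C,\eta$ denote positive constants that
may change from line to line. Unless stated otherwise, these and all implied
constants depend only on $k$.

\subsection{Generative Models}

Let $\Phi(n,m)$ be a list of $m$ constraints, each with $k$ {\em slots}. Every
slot holds an independent, uniformly random variable. For SAT and NAE-SAT it also
holds an independent, uniformly random sign. We regard 2-colorability as NAE-SAT
with all signs positive. The three problems share the following properties.
\begin{itemize}
\item[(P1)] A constraint is satisfied if two of its literals take different
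values.
\item[(P2)] If a variable occupies exactly one slot of a constraint, then one of
its values satisfies the constraint, whatever values the other variables have.
\item[(P3)] Fix a set $X$ of $\beta n$ variables and a truth value. With
probability at least $(\beta/2)^k$, a random constraint has all its variables in
$X$ and is violated when they all take that value.
\end{itemize}

Call $\Phi(n,m)$ {\em simple} if no constraint repeats a variable and no two
constraints have the same set of literals. Conditioned on being simple, it is
$\I(n,m)$ in a random order. For $m\le2^kn$ it is simple with probability
$(1-O(1/n))^m\ge c$. So for every property $\A$ of instances,
\begin{equation}\label{eq:transfer}
\Pr[\I(n,m)\in\A]\le C\,\Pr[\Phi(n,m)\in\A]\qquad(m\le2^kn).
\end{equation}

\subsection{Strategy and Tools}

Our main lemma makes Section~\ref{sec:look} precise. For $J\subseteq\{1,\dots,m\}$,
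let $\Phi\setminus J$ be $\Phi$ without the constraints whose indices lie in $J$.

\begin{lemma}[Repair lemma]\label{lem:repair}
There are an integer $K\ge1$ and a constant $\eta_0>0$, depending only on $k$, with
the following property. Let $m\le2^kn$, let $1\le b\le\eta_0n$ be an integer, and
fix $J\subseteq\{1,\dots,m\}$ with $|J|\le b/(28k)$. Let $\Phi=\Phi(n,m)$ and
$R=\Phi(n,Kb)$ be independent. Then
\[
\Pr[\Phi\mbox{ has a large obstruction and }(\Phi\setminus J)\cup R
\mbox{ is satisfiable}]\le3e^{-b}.
\]
\end{lemma}

Small obstructions are handled by counting, essentially as in~\cite{CS,SS}.

\begin{lemma}\label{lem:small}
For $m\le2^kn$, the probability that $\I(n,m)$ has a small obstruction is
$O(n^{-\chi})$. If also $m\ge\rho n$ for a fixed $\rho>0$, it is at least
$c(k,\rho)\,n^{-\chi}$. The values of $\chi$ are as in Table~\ref{tab}.
\end{lemma}

If $m\le\delta n$ then every obstruction is small, so $P(m)=1-o(1)$. On the other
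hand, the expected number of solutions of $\Phi(n,m)$ is at most
$2^n(1-2^{-k})^m$. Together with~\eqref{eq:transfer} and the definition of $m^*$,
these facts give
\begin{equation}\label{eq:median}
\lfloor\delta n\rfloor\le m^*\le2^kn\ln2+O(1),\qquad P(m^*)\ge\tfrac12,\qquad
Q(m^*+1)\ge\tfrac12-o(1)\ge\tfrac14.
\end{equation}

Call a constraint {\em isolated} if each of its variables occurs only once in the
instance. By (P2) an isolated constraint belongs to no obstruction. The Gaussian
lower bounds come from the next lemma.

\begin{lemma}\label{lem:shift}
Let $\A$ be a property that is unaffected by adding or deleting an isolated
constraint. Let $m\in\{m^*,m^*+1\}$ and suppose that $\Pr[\I(n,m)\in\A]\ge1/4$.
Then
\[
\Pr[\I(n,m\pm g)\in\A]\ge c\,e^{-Cg^2/n}\qquad(0\le g\le\eta n).
\]
\end{lemma}

\section{Bounding the Tails}\label{sec:tails}

\pf{Theorem~\ref{thm:product}}
Let $q$ be the probability that $\Phi(n,m)$ has a large obstruction, and let $p$
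be the probability that $\Phi(n,m+g)$ is satisfiable. By~\eqref{eq:transfer}, to
prove~\eqref{eq:product} it suffices to bound $qp$. Put
\[
\kappa=\min\{1/K,\ 2^{-k}\eta_0\},\qquad b=\lfloor\kappa g\rfloor,\qquad
\theta=\frac{b}{k2^{k+9}n}.
\]
If $b=0$ then $g$ is bounded and there is nothing to prove. Otherwise
$\kappa g/2\le b\le\eta_0n$, $Kb\le g$ and $0<\theta<1$.

Form $\Phi$ and $\Phi'$ from a common copy of $\Phi(n,m)$ as in
Lemma~\ref{lem:noise}, with one coordinate for each constraint. Let $R=\Phi(n,g)$
be independent of them. Let $\mathcal E$ be the event that $\Phi$ has a large
obstruction and $\Phi'\cup R$ is satisfiable. Write
$p(R)=\Pr[\Phi'\cup R\mbox{ is satisfiable}\mid R]$. Applying
Lemma~\ref{lem:noise} for each $R$, and then Jensen's inequality, we get
\begin{equation}\label{eq:Elow}
\Pr[\mathcal E]\ge\ex\bigl[(q\,p(R))^{1/\theta}\bigr]\ge(qp)^{1/\theta}.
\end{equation}

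Let $J$ be the set of indices redrawn for $\Phi$ or for $\Phi'$. Given $J$, the
constraints of $\Phi$ are still independent and uniform, so $J$ is independent of
$(\Phi,R)$. The size of $J$ is binomial with mean at most $2\theta m\le b/(256k)$.
By the Chernoff bound,
\[
\Pr[|J|>b/(28k)]\le(28e/256)^{b/(28k)}\le e^{-b/(28k)}.
\]
On $\mathcal E$ the instance $(\Phi\setminus J)\cup R$ is satisfiable, since it is
part of $\Phi'\cup R$. Apply Lemma~\ref{lem:repair} for each $J$ of size at most
$b/(28k)$, using the first $Kb$ constraints of $R$. This gives
$\Pr[\mathcal E]\le4e^{-b/(28k)}$. With~\eqref{eq:Elow} we conclude that
\[
qp\le4e^{-\theta b/(28k)}\le4e^{-cg^2/n}.
\]

The upper bound on $Q(m^*-g)$ follows because $P(m^*)\ge1/2$, and it holds for
all $0\le g\le m^*$. For the lower bound, apply Lemma~\ref{lem:shift} at $m^*+1$
to the property of having a large obstruction, using~\eqref{eq:median}.\done

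\pf{Theorem~\ref{thm:tails}}
Let $m=m^*+g$. For $g\ge1$, \eqref{eq:product} and~\eqref{eq:median} give
$P(m)\le4Ce^{-c(g-1)^2/n}$, which proves the upper bound in~\eqref{eq:above}. If
$g\le\eta n$, the lower bound is Lemma~\ref{lem:shift} applied to satisfiability.
If $g>\eta n$, fix an assignment with $\lfloor n/2\rfloor$ true variables. It
satisfies a fraction at least $3/4-o(1)$ of all possible constraints. Hence
$P(m)\ge2^{-m}\ge e^{-Cg^2/n}$.

Now let $m=m^*-g$. Lemma~\ref{lem:small} gives $1-P(m)\le Q(m)+O(n^{-\chi})$, and
we have just bounded $Q(m)$. This proves the upper bound in~\eqref{eq:below}. The
same lemma gives $1-P(m)\ge c(k,\rho)n^{-\chi}$. If $g\le\eta n$ we also have
$1-P(m)\ge Q(m)\ge c\,e^{-Cg^2/n}$. If $g>\eta n$, the Gaussian term is smaller
than $n^{-\chi}$. The lower bound follows in both cases.\done

\section{Bounding the Number of Violated Constraints}\label{sec:max}

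Here we prove Theorem~\ref{thm:max}. Write $u=n/g$. By taking $\eta$ small we may
assume that $g\le\eta_0n$ and that $u$ exceeds any given constant.
By~\eqref{eq:median}, $m^*+g\le2^kn$.

\pf{\eqref{eq:maxlow}}
Put $m=m^*+\lfloor g/2\rfloor$, $b=\lfloor g/(4K)\rfloor$ and
$j=\lfloor c_0g/\ln u\rfloor$, where $0<c_0<1$. Then
\[
\ln\binom{m^*+g}{j}\le\frac{c_0g}{\ln u}\,\ln\frac{e2^ku\ln u}{c_0}
\le c_0g\left(2+\ln\frac{e2^k}{c_0}\right).
\]
Fix $c_0=c_0(k)$ so small that this is at most $b/2$ and that $j\le b/(28k)$.

Let $\Psi=\Phi(n,m^*+g)$, and let $\Phi$ consist of its first $m$ constraints. If
$V(\Psi)\le j$, then $\Psi\setminus J'$ is satisfiable for some set $J'$ of $j$
indices. For a fixed $J'$, at least $g/2-j\ge Kb$ indices beyond $m$ lie outside
$J'$. Take the first $Kb$ of the corresponding constraints as $R$, and apply
Lemma~\ref{lem:repair} with $J=J'\cap\{1,\dots,m\}$. Summing over $J'$ gives
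\[
\Pr[V(\Psi)\le j\mbox{ and }\Phi\mbox{ has a large obstruction}]\le3e^{-b/2}.
\]
This probability remains $o(1)$ when we condition on $\Psi$ being simple. Then
$\Phi$ is distributed as $\I(n,m)$. By~\eqref{eq:above} it is w.h.p.\
unsatisfiable, so by Lemma~\ref{lem:small} it w.h.p.\ has a large obstruction.
Hence w.h.p.\ $V(\I(n,m^*+g))>j$.\done

For the upper bound we consider $k$-SAT, and put $\phi_n(m)=\ex[V(\Phi(n,m))]$.
The next lemma says that $\phi_n$ grows slowly as long as it is small. The reason
is that otherwise certain rare clauses would be violated by every optimal
assignment, and there would be too many of them.

\begin{lemma}\label{lem:slow}
There is $C_1=C_1(k)$ such that for $k$-SAT, if $m^*\le m\le2^kn$,
$2\le\ell\le\ln n$ and $M=m+k\ell+1$, then
\[
\phi_n(m+\ell)-\phi_n(m)\le1+\left(\ell^{C_1\ell}\,\frac{\phi_n(M)+1}{n}\right)^{1/k}.
\]
\end{lemma}

\pf{Lemma~\ref{lem:slow}}
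Consider $\Phi(N,M)$ with $N=n+k$. Call a clause {\em essential} if every optimal
assignment violates it. There are at most $V(\Phi(N,M))$ essential clauses. So by
symmetry the first clause is essential with probability at most $\phi_N(M)/M$.
The expected number of clauses that contain one of the last $k$ variables is
$O(1)$. Given their number, the other clauses are independent and uniform on $n$
variables. Hence $\phi_N(M)\le\phi_n(M)+O(1)$.

Let $\mathcal G$ be the following event. The first clause has $k$ distinct
variables $x_1,\dots,x_k$. Each $x_a$ occurs in exactly $\ell$ other slots. Each of
these is the first slot of its clause, and has the sign opposite to that of $x_a$
in the first clause. There are at least $m^{k\ell}/(\ell!)^k$ ways to choose these
slots, so
\[
\Pr[\mathcal G]\ge\frac12\cdot\frac{m^{k\ell}}{(\ell!)^k}\,(2N)^{-k\ell}
\left(1-\frac kN\right)^{kM}\ge\ell^{-C\ell}.
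\]
Condition on $\mathcal G$, on the $x_a$, and on the slots they occupy. All other
slots hold independent uniform literals on the remaining $n$ variables. They
form a copy $G$ of $\Phi(n,m)$ and lists $S_1,\dots,S_k$, all independent. Here
$S_a$ consists of the $\ell$ clauses other than the first that contain $x_a$, with
that literal erased.

Making every literal of the first clause false satisfies those $k\ell$ clauses,
so the optimum is at most $V(G)+1$. An assignment that satisfies the first clause
through $x_a$ violates at least $V(G\cup S_a)$ clauses. Thus the first clause is
essential if $V(G\cup S_a)\ge V(G)+2$ for all $a$. Given $G$, these $k$ events are
independent and have a common probability $h(G)$. By Jensen's inequality,
\[
\ell^{-C\ell}\,(\ex[h])^k\le\Pr[\mathcal G]\,\ex[h^k]\le\frac{\phi_n(M)+O(1)}{M}.
\]
Finally, add an independent random literal to each clause of $S_1$. This yields
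$\ell$ random $k$-clauses and cannot increase $V(G\cup S_1)$. Therefore
\[
\phi_n(m+\ell)-\phi_n(m)\le\ex[V(G\cup S_1)-V(G)]\le1+\ell\,\ex[h].
\]
Since $\ell\ge2$ and $M\ge\delta n$, all remaining factors can be absorbed into
$\ell^{C_1\ell}$.\done

\pf{\eqref{eq:maxup}}
Changing one clause changes $V$ by at most 1, so $V(\Phi(n,m))$ has variance at
most $m$. By~\eqref{eq:transfer} and~\eqref{eq:median}, $V(\Phi(n,m^*))=0$ with
probability at least $c$. Hence $\phi_n(m^*)=O(\sqrt n)$.

Let $\ell=\lfloor c_1\ln u/\ln\ln u\rfloor$ with $c_1=1/(2C_1+1)$. For small $\eta$
we have $2\le\ell\le\ln n/\ln\ln n$ and $\ell^{C_1\ell}\le\sqrt u\le u/2$. Each
clause adds at most 1 to $V$. So $\phi_n(m+k\ell+1)+1\le2g$ for
$m^*\le m\le m^*+g$. In this range Lemma~\ref{lem:slow} gives
$\phi_n(m+\ell)-\phi_n(m)\le2$. Summing,
\[
\phi_n(m^*+g)\le O(\sqrt n)+2\lceil g/\ell\rceil.
\]
As $g/\ell\ge\sqrt n\ln\ln n$, Chebyshev's inequality shows that w.h.p.\
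$V(\Phi(n,m^*+g))\le3g/\ell$. By~\eqref{eq:transfer} the same holds for
$F_k(n,m^*+g)$.\done

\section{Proof of Lemma~\ref{lem:repair}}\label{sec:repair}

Put $D=k2^{k+4}$, $s=Db$ and $z=(e^22^D)^{28k}$. Choose an integer $L$ and a
constant $\eta_0>0$ with
\begin{equation}\label{eq:constants}
\gamma:=8L^{-1/k}\le(e2^D)^{-2},\qquad D\eta_0\le\delta,\qquad
(2kDz+k^22^{k+1}z^k)\,\eta_0\le1.
\end{equation}
Let $K=DL$, and split $R$ into blocks $R_1,\dots,R_s$ of $L$ constraints each.

\medskip\noindent{\bf The procedure.}
We maintain two growing sets of variables $U\subseteq B$, both initially empty. A
slot of $\Phi$ is {\em open} if its variable is in $B$, and {\em hidden} otherwise.
A constraint of $\Phi$ is {\em reached} if it has an open slot or its index is in
$J$.

To {\em release} a hidden slot of a reached constraint means to read its variable
$v$, add $v$ to $B$, and find all slots of $\Phi$ that hold $v$. We label these
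slots as follows. The released slot is a {\em source}. In each constraint that was
not reached before, the first slot holding $v$ is its {\em entry}. Every other slot
holding $v$ is a {\em collision}. Thus each variable of $B$ has exactly one source.

A reached constraint is {\em settled} if at least one of the following currently
holds.
\begin{itemize}
\item[(a)] All its variables lie in $U$.
\item[(b)] It has passed a test (see Rule~1), and it has exactly one open slot.
\item[(c)] It has a source holding a variable $v\notin U$, and each of its other
open slots holds a variable that entered $B$ before $v$.
\end{itemize}
While some reached constraint is unsettled, we select the first such constraint
and apply the first rule that fits.
\begin{enumerate}
\item If its index is not in $J$ and it has exactly one open slot, {\em test} it.
Suppose that this is the $i$th test. Let $\pi_i,\pi_i'$ be the first two hidden
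slots of the constraint, which exist because $k\ge3$. If the test fails, release
$\pi_i$.
\item If it has a hidden slot, release the first one.
\item Otherwise {\em absorb} it, that is, add all its variables to $U$.
\end{enumerate}
We {\em abort} as soon as $|B|=b$ or more than $s$ constraints are reached. A
constraint is tested at most once and absorbed at most once. So the procedure
stops, after at most $b$ releases and at most $s$ tests.

The tests are decided as follows. The {\em promise} of test $i$ is the condition
that the literals in $\pi_i$ and $\pi_i'$ take different values. Let $\C_i$ be the
system, on all $n$ variables, that consists of
\begin{itemize}
\item the constraints of $\Phi$ not yet reached at the time of test $i$,
\item the promises of the earlier tests that passed, and
\item the blocks $R_{i+1},\dots,R_s$.
\end{itemize}
In the {\em true run}, test $i$ passes if and only if $\C_i$ together with the
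promise of test $i$ is satisfiable. For $\omega\in\{\mbox{pass},\mbox{fail}\}^s$ we
also consider the {\em $\omega$-run}, in which test $i$ is simply given the outcome
$\omega_i$. The systems $\C_i$ are defined for this run in the same way.

We analyze the procedure in three lemmata. The first two are deterministic.

\begin{lemma}\label{lem:correct}
Suppose that $(\Phi\setminus J)\cup R$ is satisfiable. Then in the true run
$\C_i\cup R_i$ is satisfiable at every test $i$. If the true run does not abort,
then $\Phi$ has no large obstruction.
\end{lemma}

At the end of a run, let $N$ be the number of reached constraints and $x$ the
number of collisions. A reached constraint is {\em regular} if its index is not in
$J$ and it contains no collision. A {\em witness} is a regular constraint with
exactly one source. When that source was released, the entry was the only open
slot, so Rule~1 applied. Thus a witness has failed a test $i$, and its slot
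$\pi_i'$ is still hidden at the end. Let $W$ be the set of these indices $i$.

\begin{lemma}\label{lem:count}
At the end of every run, $|B|\le|W|+7k(x+|J|)$.
\end{lemma}

Let $\mathcal F_i$ be the event that $\C_i\cup R_i$ is satisfiable, while no
solution of $\C_i$ satisfies the promise of test $i$.

\begin{lemma}\label{lem:prob}
Fix $\omega$. For the $\omega$-run, each of the following events has probability at
most $2^{-s}e^{-b}$:
\begin{itemize}
\item[\rm(i)] $N>s$;
\item[\rm(ii)] $x>b/(28k)$;
\item[\rm(iii)] $|W|\ge b/2$, and $\mathcal F_i$ holds for all $i\in W$.
\end{itemize}
\end{lemma}

These three lemmata imply Lemma~\ref{lem:repair}. Suppose that $\Phi$ has a large
obstruction and that $(\Phi\setminus J)\cup R$ is satisfiable. By
Lemma~\ref{lem:correct} the true run aborts, and $\mathcal F_i$ holds for each of
its failed tests. It coincides with the $\omega$-run for some $\omega$. If neither
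(i) nor (ii) holds for this $\omega$, then $|B|=b$ and $x+|J|\le b/(14k)$.
Lemma~\ref{lem:count} then gives $|W|\ge b/2$, so (iii) holds. A union bound over
the $2^s$ choices of $\omega$ gives the probability bound $3e^{-b}$.

\pf{Lemma~\ref{lem:correct}}
The system $\C_1\cup R_1$ is part of $(\Phi\setminus J)\cup R$. If test $i$ fails,
$\C_{i+1}\cup R_{i+1}$ is part of $\C_i$. If it passes, $\C_{i+1}\cup R_{i+1}$ is
part of the satisfiable system formed by $\C_i$ and the new promise. The first claim
follows by induction. The same argument shows that at the end some assignment
$\sigma$ satisfies all unreached constraints and the promises of all passed tests.

Suppose that the run does not abort, so that all reached constraints are settled.
We claim that every assignment to $U$ extends to one satisfying all constraints of
$\Phi$ that have a variable outside $U$. Use $\sigma$ outside $B$. This satisfies the
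unreached constraints. By (P1) it also satisfies those of type (b), since their
two tested slots are hidden. Now go through the variables $v\in B\setminus U$ in the
order in which they entered $B$. Suppose that (c) holds, with this $v$, for the
constraint containing the source of $v$. Then $v$ occupies only one slot of that
constraint, and all its other variables already have values. By (P2) we can set
$v$ so as to satisfy it. Otherwise set $v$ arbitrarily. This proves the claim.

Let $H$ be an obstruction in $\Phi$, and let $H'$ consist of its constraints whose
variables all lie in $U$. If $H'\ne H$ then $H'$ is satisfiable, and by the claim so
is $H$, a contradiction. Hence $H=H'$. So $H$ consists of reached constraints, and
$|H|\le s\le\delta n$.\done

\pf{Lemma~\ref{lem:count}}
Put $y=x+|J|$. At most $y$ reached constraints are not regular. The open slots of a
regular constraint are its entry and its sources, and the entry was opened first.
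So once it has a source, it satisfies (c) unless the variable in its latest source
lies in $U$. This has two consequences.
\begin{itemize}
\item If a regular constraint has $t\ge1$ sources, the variables in its first $t-1$
sources lie in $U$.
\item If a regular constraint is absorbed, it has $k-1$ sources, and their variables
were all in $U$ beforehand.
\end{itemize}

Let $a$ be the number of absorbed regular constraints. Their sources hold $(k-1)a$
distinct variables. Each of these was put into $U$ by some other absorbed constraint,
in which it occupies an entry or a collision. The absorbed constraints have at most
$a+y$ entries and at most $y$ collisions in total. Hence $(k-1)a\le a+2y$. Since
$k\ge3$ we get $a\le2y$, and so $|U|\le k(a+y)\le3ky$.

The size of $B$ is the number of sources. The witnesses contain $|W|$ sources. The
constraints that are not regular contain at most $ky$. Since $t\le2(t-1)$ for
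$t\ge2$, the remaining regular constraints contain at most $2|U|\le6ky$.\done

\pf{Lemma~\ref{lem:prob}}
The $\omega$-run does not look at $R$ or at the signs. It looks at the variables of
$\Phi$ only through releases. At any stage, its history specifies the variables in
the open slots, and says about the hidden slots only that their variables are
outside $B$. So, given the history, the hidden slots hold independent variables
that are uniform outside $B$. In particular, a release opens each hidden slot
other than its source independently, with probability at most $1/(n-b)\le2/n$.

(i) Let $Y$ be the number of constraints newly reached by a release. Given the
history,
\[
\ex[e^Y]\le(1+4/n)^{km}\le e^{D/4}.
\]
There are at most $b$ releases and $|J|\le b$, so $\ex[e^N]\le e^{b+s/4}$. Thus
$\Pr[N>s]\le e^{b-3s/4}\le2^{-s}e^{-b}$, because $(3/4-\ln2)D\ge2$.

(ii) Let $Y'$ be the number of collisions created by a release. Before the release,
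the reached constraints have at most $ks$ hidden slots. An unreached constraint
gains a collision only if at least two of its slots are opened, which has
probability at most $2k^2/n^2$. So, given the history,
\[
\ex[z^{Y'}]\le\left(1+\frac{2z}n\right)^{ks}\left(1+\frac{2k^2z^k}{n^2}\right)^{m}
\le\exp\left((2kDz+k^22^{k+1}z^k)\frac bn\right)\le e
\]
by~\eqref{eq:constants}. Hence $\ex[z^x]\le e^b$, and
$\Pr[x>b/(28k)]\le e^bz^{-b/(28k)}=2^{-s}e^{-b}$.

(iii) Condition on the complete history of the $\omega$-run, which determines $B$
and $W$. Condition also on all signs of $\Phi$, on the variables in all slots of
$\Phi$ except the slots $\pi_i'$ with $i\in W$, and on the blocks $R_i$ with
$i\notin W$. Let $v_i$ be the variable in $\pi_i'$. What remains random is the family
of pairs $(v_i,R_i)$, $i\in W$. All these objects are independent, each $v_i$ is
uniform outside $B$, and each $R_i$ has its original distribution.

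Let $i,i'\in W$ with $i'\le i$. The constraint containing $\pi'_{i'}$ has been
reached by the time of test $i$, and its test did not pass. So neither this
constraint nor its promise belongs to $\C_i$. The block $R_{i'}$ does not belong to
$\C_i$ either. Therefore $\C_i$ is determined by the pairs of index greater than $i$,
and $\mathcal F_i$ by the pairs of index at least $i$.

Expose the pairs in decreasing order of index, and consider the moment just before
$(v_i,R_i)$ is exposed. The system $\C_i$, the literal in $\pi_i$ and the sign in
$\pi_i'$ are known. If $\C_i$ is unsatisfiable then $\mathcal F_i$ cannot occur.
Otherwise let $X$ be the set of variables which, placed in $\pi_i'$, give a literal
that agrees with the one in $\pi_i$ in every solution of $\C_i$. Each solution of
$\C_i$ is constant on $X$. Put $\beta=|X|/n$.

The event $\mathcal F_i$ requires two independent things. First, $v_i\in X$, which
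has probability at most $2\beta$. Second, $R_i$ must have a solution that is constant
on $X$. By (P3) this has probability at most $2\exp(-L(\beta/2)^k)$. With
$t=L^{1/k}\beta/2$, the conditional probability of $\mathcal F_i$ is therefore at
most
\[
4\beta\exp(-L(\beta/2)^k)=8L^{-1/k}\,t\,e^{-t^k}\le\gamma.
\]
So all the events $\mathcal F_i$, $i\in W$, hold with conditional probability at most
$\gamma^{|W|}$. If $|W|\ge b/2$, this is at most $(e2^D)^{-b}=2^{-s}e^{-b}$.\done

\section{Proofs of Lemmata~\ref{lem:noise}, \ref{lem:small} and~\ref{lem:shift}}
\label{sec:tools}

\pf{Lemma~\ref{lem:noise}}
The lemma is known~\cite{MOS}, and we include a short proof for completeness. Write
$Tf=\ex[f(Z)\mid Z_0]$ and $\|f\|_\theta=(\ex[f^\theta])^{1/\theta}$. We first show
that every positive $f$ satisfies
\begin{equation}\label{eq:rhc}
\ex[\ln Tf]\ge\ln\|f\|_\theta.
\end{equation}
For $t>0$ let
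\[
\psi(t)=\ln(\theta+(1-\theta)t)+\theta(t-1)-\frac{t^\theta-1}\theta,\qquad
\psi'(t)=\frac{1-\theta}{\theta+(1-\theta)t}+\theta-t^{\theta-1}.
\]
If $t\le1$, the inequality $\theta+(1-\theta)t\ge t^{1-\theta}$ gives
$\psi'(t)\le\theta(1-t^{\theta-1})\le0$. If $t\ge1$, then
$\psi'(t)\ge(1-\theta)/t+\theta-t^{\theta-1}\ge0$ by the same inequality at $1/t$.
Hence $\psi\ge\psi(1)=0$. For one coordinate, scale $f$ so that $\ex[f]=1$. Then
$Tf=\theta+(1-\theta)f$, and
$\ex[\ln Tf]\ge(\ex[f^\theta]-1)/\theta\ge\ln\|f\|_\theta$.

For several coordinates write $T=T_1T'$, where $T_1$ acts on the first coordinate and
$T'$ on the others. Fix the values $w$ of the others and put
$h(w)=\|f(\cdot,w)\|_\theta$. By the one-coordinate case, the average of
$\ln Tf(\cdot,w)$ is at least $\ln\|T'f(\cdot,w)\|_\theta$. This is at least
$\ln T'h(w)$, since $\|\cdot\|_\theta$ is concave on positive functions. Averaging over
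$w$ and applying induction to $h$ proves~\eqref{eq:rhc}.

By conditional independence and Jensen's inequality,
$\ex[f(Z)f'(Z')]=\ex[Tf\cdot Tf']\ge\|f\|_\theta\|f'\|_\theta$ for positive functions
$f,f'$. Now let $f$ and $f'$ tend to the indicators of $A$ and $A'$.\done

\pf{Lemma~\ref{lem:small}}
An obstruction with $\ell$ constraints has $v\le\ell$ variables, by the following
argument of Seymour~\cite{Sey}. If $v>\ell$, we can give the variables real weights,
not all zero, so that the signed sum over the slots of each constraint vanishes. Set
each variable of nonzero weight according to the sign of its weight. Every constraint
containing such a variable gets a true and a false literal. The other constraints form
a proper subset, on the other variables, and so can be satisfied too. This is a
contradiction.

Hence, for $\ell\le\delta n$, the probability that $\Phi(n,m)$ has an obstruction with
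$\ell$ constraints is at most
\[
\binom m\ell\binom n\ell\left(\frac\ell n\right)^{k\ell}
\le\left(\frac{e^22^k\ell}n\right)^\ell.
\]
In this range the ratio of consecutive terms on the right is at most
$e^32^k\delta=1/e$. By~\eqref{eq:transfer}, obstructions with $\chi\le\ell\le\delta n$
therefore appear in $\I(n,m)$ with probability $O(n^{-\chi})$. For fixed $\ell$ and
$v$, the expected number of subinstances of $\I(n,m)$ with $\ell$ constraints and $v$
variables is $O(n^{v-(k-1)\ell})$. So obstructions with $\ell<\chi$ also contribute
$O(n^{-\chi})$.

For the lower bound, let $\ell$ and $v$ be the parameters of an obstruction of excess
$\chi$, and let $X$ count the obstructions in $\I(n,m)$ with these parameters. If
$m\ge\rho n$ then $\ex[X]\ge c(k,\rho)n^{-\chi}$. By (P2), every variable of an
obstruction occurs in it at least twice. So if a second obstruction adds $\ell'$
constraints to a first one, it adds at most $k\ell'/2\le(k-1)\ell'$ variables, and
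their union has excess at least $\chi$. Thus $\ex[X^2]=O(n^{-\chi})$, and the bound
follows from $\Pr[X>0]\ge\ex[X]^2/\ex[X^2]$.

It remains to check Table~\ref{tab}. For $k$-SAT, counting assignments gives
$\ell\ge2^k$. Tarsi's lemma~\cite{AL} states that a minimal unsatisfiable CNF has
$v\le\ell-1$. Both bounds are attained by a complete decision tree of depth $k$, with
distinct variables at its internal nodes and one clause excluding each leaf. For
NAE-SAT we have $\ell\ge2^{k-1}$ and $v\le\ell$. Both are attained by adding one common
new literal to every clause of the tree formula of depth $k-1$. For 2-colorability,
$\ell\ge\mu_k$ and $v\le\ell$ give $\chi\ge(k-2)\mu_k$, and an obstruction with $\mu_k$
edges gives $\chi\le(k-1)\mu_k$. Finally, $\mu_3=7$ and the Fano plane has
excess~7.\done

\pf{Lemma~\ref{lem:shift}}
Let $p_m(i,v)$ be the probability that $\I(n,m)$ lies in $\A$, has $i$ isolated
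constraints, and leaves $v$ variables unused. Let $\tau=2^k$ for formulas and $\tau=1$
for hypergraphs. Such an instance can be extended by a constraint on unused variables
in $\tau\binom vk$ ways. Conversely, any of the $i+1$ isolated constraints of the result
can be deleted. Double counting gives, for every $m$,
\begin{equation}\label{eq:ratio}
p_{m+1}(i+1,v-k)=p_m(i,v)\cdot\frac{m+1}{i+1}\cdot
\frac{\tau\binom vk}{\tau\binom nk-m}.
\end{equation}
When $m,i,v=\Theta(n)$, the multiplier is $(m/i)(v/n)^k(1+O(1/n))$.

Now let $m\in\{m^*,m^*+1\}$, and put $i_0=me^{-k^2m/n}$ and $v_0=ne^{-km/n}$. Both are
$\Theta(n)$ by~\eqref{eq:median}, and $(m/i_0)(v_0/n)^k=1$. In $\Phi(n,m)$ the numbers of
isolated constraints and of unused variables have means $i_0+O(1)$ and $v_0+O(1)$.
Changing one constraint changes them by $O(1)$, so their variances are $O(n)$. By
Chebyshev's inequality and~\eqref{eq:transfer}, with probability at least $7/8$ these
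numbers for $\I(n,m)$ are within $C\sqrt n$ of $i_0$ and $v_0$. So the sum of $p_m(i,v)$
over such pairs $(i,v)$ is at least $1/8$.

Start from one of these pairs and apply~\eqref{eq:ratio} $g$ times, forwards or
backwards. The three parameters stay within $O(g+\sqrt n)$ of $m,i_0,v_0$. If $\eta$ is
small, each multiplier is therefore $\exp(O((g+\sqrt n)/n))$. Hence
\[
p_{m\pm g}(i\pm g,\,v\mp kg)\ge p_m(i,v)\,e^{-Cg(g+\sqrt n)/n}.
\]
Summing over the pairs and using $g/\sqrt n\le1+g^2/n$ completes the proof.\done

\section{Conclusions}\label{sec:conc}

For random $k$-SAT, NAE $k$-SAT and hypergraph 2-colorability with $k\ge3$, we have
shown that once small obstructions are set aside, the transition has Gaussian tails
out to a linear distance from $m^*$. For $k$-SAT we have also determined the number of
violated clauses just above the threshold up to a doubly logarithmic factor. The
proofs use no information about the value of the threshold or the clustering of
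solutions. The price is that the constants depend very badly on $k$.

Several questions remain.
\begin{enumerate}
\item Does $-(n/g^2)\ln P(m^*+g)$ converge for $\sqrt n\ll g\ll n$? Does $Q(m^*-g)$
give the same limit?
\item Can the factor $\ln\ln(n/g)$ be removed from~\eqref{eq:maxup}? Does a similar upper
bound hold for the two symmetric problems? Our proof uses variables that occur with
almost only one sign, which gives no advantage there.
\item How large is $m^*(n)-r^*n$? A bound $O(\sqrt n)$ on its absolute value would allow
our estimates to be centered at $r^*n$.
\item Can the constant in Corollary~\ref{cor:boost} be made small enough to improve the
numerical lower bounds for 2-colorability when $k$ is small?
\end{enumerate}

\end{document}
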